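# Pessimism on Spliced Histories: Offline Learning of Long-Memory Policies in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning in partially observable Markov decision processes (POMDPs) whose behavior policy sees the latent state. The `P3O` algorithm of Lu, Min, Wang and Yang attains suboptimality of order $n^{-1/2}$, but its coverage coefficient involves the law of the entire history read by the target policy. For deterministic full-history policies this coefficient is exponential in the horizon $H$, if it is finite at all. We propose Spliced `P3O` (`SP3O`), which tests the bridge equations on histories assembled from pieces of different logged trajectories. It needs coverage only of one comparator's beliefs about the current latent state. The price in the leading term is an additive $H\log n$ in the complexity. With splicing switched off, our theorem sharpens the `P3O` guarantee. A lower bound shows that the leading term is optimal up to $\sqrt{\log n}$ once the log-cardinality of the classes exceeds $H$. In tabular POMDPs, under the rank conditions previously used for memoryless policies, polynomially many trajectories suffice to compete with any history-dependent policy whose latent states are covered.

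## 1 Introduction

Logged decisions are often based on information that was never recorded. A natural model is a POMDP in which the behavior policy acts on the latent state, while the dataset contains only observations, actions and rewards. A learner then faces both confounding and distributional shift.

Lu et al. (2023) handle both by combining proximal causal inference with pessimism. Given a policy class $\Pi$, a class $\mathbb B$ of bridge functions and a class $\mathbb G$ of test functions, their main theorem bounds the suboptimality of `P3O` by a constant times
$$
\sqrt{C^{\pi^\star}}\,H M_{\mathbb B}M_{\mathbb G}\Big(\alpha_n+\sqrt{\log(|\mathbb B||\Pi|H/\delta)/n}\Big)+\sqrt{C^{\pi^\star}M_{\mathbb G}}\,H\epsilon_{\mathbb B}^{1/4}. \tag{1}
$$
Here $M_{\mathbb B}$ and $M_{\mathbb G}$ are uniform bounds, $\alpha_n$ is the critical radius of $\mathbb G$, and $\epsilon_{\mathbb B}$ measures how far $\mathbb B$ is from being closed under backups.

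Good POMDP policies generally need memory, and memory is where (1) breaks down. The coefficient $C^{\pi^\star}$ is the second moment of a weight that must reproduce the joint law of the latent state and the history. Under uniform logging it is at least $|\mathcal A|^H$ for every deterministic full-history policy. For rich policy classes the required weights do not even exist (Proposition 3.6). Later guarantees for confounded POMDPs also involve history-level density ratios or explicit exponential factors.

We show that this dependence can be removed. Our results are as follows.

- **Coverage of beliefs suffices.** Theorem 4.4 has the same form as (1), with a coefficient $C^\star$ that concerns only the comparator's beliefs about the current state. With finitely many latent states, $C^\star\le|\mathcal S||\mathcal A|C_{\rm lat}/\sigma^2$, where $C_{\rm lat}$ is a single-policy concentrability of latent states and $\sigma$ is the strength of a one-step instrument. Observation spaces are arbitrary, and no model class is needed.
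- **The earlier guarantee is a special case.** Without splicing, the theorem gives (1) with the $\epsilon_{\mathbb B}$ term deleted and $M_{\mathbb B}M_{\mathbb G}$ replaced by $M_{\mathbb B}+M_{\mathbb G}$. Completeness of $\mathbb G$ may also be replaced by realizability of the comparator's weights.
- **The leading term is nearly optimal.** Theorem 4.5 matches it jointly in the horizon, the bridge bound, the coverage, the class size and the sample size.
- **In tabular problems the policy class can be unrestricted.** Corollary 4.6 gives a polynomial bound against arbitrary history-dependent comparators.

These are statistical results. Like `P3O`, our algorithm is not computationally efficient.

### 1.1 Overview of Techniques

**The history as a free parameter.** `P3O` evaluates each logged transition at the history that preceded it. Given the latent state, however, the past affects the future only through the policy. A value bridge therefore satisfies its moment equation with any history substituted for the logged one. Each substituted history can be tested on the whole sample, and the real past remains available as an instrument.

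**Splicing.** We must decide where to test. The logged histories are too few. Testing all histories allows no union bound when observations are continuous. We test the at most $n^{H-1}$ histories whose steps are copied from arbitrary logged trajectories, at a cost of $H\log n$ in the union bound. A rejection sampler, used only in the analysis, finds many nearly exact draws from the comparator inside this set. The learner does not need to know which ones they are.

**A stopped decomposition.** A candidate that passes every test can still be wrong at rare untested histories. We stop the telescoping sum at the first such history, so that this error is paid once.

| | Confounded data | Policy optimization | Model-free | Long memory without history-level coverage or exponential factors |
|---|:-:|:-:|:-:|:-:|
| Lu et al. (2023) | ✓ | ✓ | ✓ | ✗ |
| Hong et al. (2024b) | ✓ | ✓ | ✗ | ✗ |
| Kuang et al. (2025) | ✓ | ✗ | ✓ | ✗ |
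| Zhang and Jiang (2025) | ✗ | ✗ | ✗ | ✓ |
| `SP3O` | ✓ | ✓ | ✓ | ✓ |

*Table 1: The closest upper bounds.*

### 1.2 Related Works

**Confounded POMDPs.** Tennenholtz et al. (2020) and Nair and Jiang (2021) identify the values of history-dependent policies in tabular models. Bennett and Kallus (2021) and Shi et al. (2022) develop evaluation with bridge functions. Hong et al. (2024a,b) let the bridges depend on the history and study policy optimization, with coverage stated for the state and history jointly. Kuang et al. (2025) obtain tabular evaluation bounds that are exponential in the horizon for full-history policies.

**Long memory without confounding.** Memory-dependent value bridges appear in Uehara et al. (2023), and belief coverage is studied by Zhang and Jiang (2024). Zhu and Lu (2026) exploit a metric on beliefs. Zhang and Jiang (2025) prove that evaluation is exponentially hard for methods that query the target policy only at logged histories, and they give polynomial model-based bounds. Splicing avoids their obstruction by querying unlogged histories. Proposition 3.6(iii) adapts their observation to `P3O`.

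**Borrowed tools.** The pessimistic template comes from Xie et al. (2021) and Lu et al. (2023), and the minimax loss from Dikkala et al. (2020). Using weights as test functions in place of completeness follows Shi et al. (2022) and Zanette and Wainwright (2022). In fully observed problems, Fonteneau et al. (2013) build artificial trajectories and Mandel et al. (2016) apply rejection sampling to logs. The proof of Lemma 5.3 is a version of the coupling of Haghtalab et al. (2021), truncated as in Block and Polyanskiy (2023).

## 2 Preliminaries

**Notations.** The letters $c,c_0,c_1,c_2$ denote positive universal constants. Spaces are standard Borel, and the functions and suprema below are assumed measurable.

### 2.1 Episodic POMDP

The state, observation and action spaces are $\mathcal S$, $\mathcal O$ and $\mathcal A$, with $\mathcal A$ finite. At step $h\in[H]$ the state $S_h$ emits $O_h\sim\mathbb O_h(\cdot\mid S_h)$. The action $A_h$ yields the reward $R_h=R_h(S_h,A_h)\in[0,1]$ and the next state $S_{h+1}\sim\mathbb P_h(\cdot\mid S_h,A_h)$. A prior observation $O_0$ is independent of the rest of the episode given $S_1$.

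### 2.2 Confounded Offline Data

The behavior policy draws $A_h\sim\pi^b_h(\cdot\mid S_h)$, and $\mathbb E_b$ denotes expectation under it. We observe $2n$ independent trajectories $(O_0,(O_h,A_h,R_h)_{h\le H})$, divided into halves $\mathbb D_1$ and $\mathbb D_2$. Averages over $\mathbb D_2$ are written $\widehat{\mathbb E}$.

The negative control outcome is $O_h$. The negative control action, or instrument, $Z_h$ is any fixed function of what is observed before step $h$. This includes all three choices in Lu et al. (2023). We put $X_h=(A_h,Z_h)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the behavior law of $X_h$.

### 2.3 Learning Objective

Let $\Gamma_{h-1}=((O_i,A_i))_{i<h}$. A policy draws $A_h\sim\pi_h(\cdot\mid O_h,\Gamma_{h-1})$ and has value $J(\pi)=\mathbb E_\pi\sum_h\gamma^{h-1}R_h$, where $\gamma\in(0,1]$. Let $\Pi$ be a finite class of policies, and let $\Pi_h$ be the set of their step-$h$ components.

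The comparator $\pi^\star$ is any fixed policy for which some $\pi'\in\Pi$ satisfies $|\pi'_h-\pi_h^\star|\le1/n$ pointwise for all $h$. The main case is the best policy in $\Pi$, and the slack allows $\Pi$ to be a net. We bound
$$\mathrm{SubOpt}(\widehat\pi)=J(\pi^\star)-J(\widehat\pi).$$

## 3 Algorithm

### 3.1 Identification Conditional on a Prefix

Fix cut times $0=t_0<t_1<\dots<t_m<t_{m+1}=H$. The $j$-th *segment* is $Y_j=((O_i,A_i))_{t_{j-1}<i\le t_j}$. For $t_j<h\le t_{j+1}$, split the history into a *prefix* and a *recent part*:
$$\Gamma_{h-1}=(T_h,\Lambda_h),\qquad T_h=(Y_1,\dots,Y_j),\qquad \Lambda_h=((O_i,A_i))_{t_j<i<h}.$$

**Example 3.1 (No cuts).** If $m=0$, then $T_h$ is empty and $\Lambda_h=\Gamma_{h-1}$. In this case we also allow $\Gamma_{h-1}$ to be a window of fixed length, possibly zero. The proofs are unchanged. This is the setting of `P3O`.

**Example 3.2 (Full splicing).** If $m=H-1$, then $T_h=\Gamma_{h-1}$ and $\Lambda_h$ is empty.

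Let $\mathbb B$ be a finite class of functions $b(\Gamma,a,o)$, and write $\bar b(\Gamma,o)=\sum_ab(\Gamma,a,o)$. For $\mathbf b=(b_1,\dots,b_H)$, with $b_{H+1}=0$, and for any value $\tau$ of the prefix, define
$$
\varsigma_h^{\pi,\mathbf b}(\tau)=b_h\big((\tau,\Lambda_h),A_h,O_h\big)-\pi_h\big(A_h\mid O_h,(\tau,\Lambda_h)\big)\Big[R_h+\gamma\bar b_{h+1}\big((\tau,\Lambda_h,O_h,A_h),O_{h+1}\big)\Big].
$$
The prefix $\tau$ is a parameter, and all other variables come from one logged trajectory. Put
$$r_h^{\pi,\mathbf b}(\tau)=\mathbb E_b[\varsigma_h^{\pi,\mathbf b}(\tau)\mid X_h],\qquad F(\mathbf b)=\mathbb E_b[\bar b_1(O_1)].$$

**Assumption 3.3 (Value bridges).** For a known $\varepsilon\ge0$, each $\pi\in\Pi$ has some $\mathbf b^\pi\in\mathbb B^H$ such that $F(\mathbf b^\pi)\le J(\pi)+\varepsilon$ and $\|r_h^{\pi,\mathbf b^\pi}(\tau)\|\le\varepsilon$ for all $h$ and $\tau$.

**Assumption 3.4 (Weight bridge for the comparator).** There are square-integrable functions $q_h(\tau)=q_h(\tau,\cdot,\cdot)$ of $X_h$ with the following property. For almost every $\tau$ under $\pi^\star$, every $a\in\mathcal A$ and every bounded $f$,
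$$
\mathbb E_b\big[q_h(\tau,a,Z_h)\mathbf 1\{A_h=a\}f(S_h,\Lambda_h)\big]=\mathbb E_{\pi^\star}[f(S_h,\Lambda_h)\mid T_h=\tau]. \tag{2}
$$
We set $q_h(\tau)=0$ on the exceptional null set.

With no cuts, (2) is the integrated form of the weight bridge equation of Lu et al. With full splicing, it asks only for a reweighting of the logged state into the belief $\mathbb P_{\pi^\star}(S_h\in\cdot\mid\Gamma_{h-1}=\tau)$.

**Theorem 3.5 (Conditional identification).** Suppose Assumption 3.4 holds.

(i) For bounded $\mathbf b$, let $D_h=\bar b_h(\Gamma_{h-1},O_h)-R_h-\gamma\bar b_{h+1}(\Gamma_h,O_{h+1})$. For almost every $\tau$,
$$\mathbb E_{\pi^\star}[D_h\mid T_h=\tau]=\langle q_h(\tau),r_h^{\pi^\star,\mathbf b}(\tau)\rangle .$$

(ii) For $j\le m$, let $\nu_j$ be the behavior law of $Y_j$. Under $\pi^\star$, the law of $Y_j$ given $Y_{<j}=\tau$ has a density $w_j(\tau,\cdot)$ with respect to $\nu_j$, and $\int w_j(\tau,y)^2\,\nu_j(dy)\le\|q_{t_j}(\tau)\|^2$ for almost every $\tau$.

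The next two propositions contrast the extreme choices of cuts.

**Proposition 3.6 (Full histories without cuts).** Let $m=0$ and let $\Gamma_{h-1}$ be the full history.

(i) If $\pi^\star$ is deterministic and $\pi_h^b(a\mid s)\le p$ everywhere, then any solution of (2) has $\|q_H\|^2\ge p^{-H}$, whatever the instrument.

(ii) Suppose $\mathcal S$ is finite and $Z_h=O_0$, the choice of Lu et al. Among open-loop policies with pairwise different sequences of first $H-1$ actions, at most $|\mathcal S|$ have weight bridges.

(iii) There is an instance with $\Pi=\{\pi^\star,\pi^\circ\}$, $|\mathbb B|=4$, exact value bridges and $J(\pi^\star)-J(\pi^\circ)=1/2$ with the following property. From $n$ trajectories, with probability at least $1-n2^{-H}$, `P3O` scores $\pi^\star$ no higher than $\pi^\circ$. This holds for every star-shaped dual class and every nonnegative threshold, even though its bridges may read the history. With full splicing, $q_h\equiv2$ solves (2) in this instance.

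**Proposition 3.7 (Full splicing).** Let $m=H-1$ and let $\mathcal S$ be finite.

(i) Suppose there are linear maps $\Psi_h$, from functions on $\mathcal S$ to functions on $\mathcal O$, such that $\int(\Psi_hf)\,d\mathbb O_h(\cdot\mid s)=f(s)$ and $\|\Psi_hf\|_\infty\le\|f\|_\infty/\beta$. Then every history-dependent $\pi$ has a sequence $\mathbf b^\pi$ with zero residuals at all $\tau$, with $F(\mathbf b^\pi)=J(\pi)$, and with $|b^\pi_h|,|\bar b_h^\pi|\le H/\beta$.

(ii) Suppose each operator $q\mapsto\mathbb E_b[q(X_h)\mid S_h,A_h]$ has a right inverse of $L^2$ norm at most $1/\sigma$. Suppose also that
$$\mathbb P_{\pi^\star}(S_h=s)\le C_{\rm lat}\,\mathbb P_b(S_h=s,A_h=a)\quad\text{for all }h,s,a.$$
Then Assumption 3.4 holds with $\mathbb E_{\pi^\star}\|q_h(T_h)\|^2\le|\mathcal S||\mathcal A|C_{\rm lat}/\sigma^2$.

Appendix A proves these three statements. When $\mathcal O$ is finite and $Z_h=O_{h-1}$, positive $\beta$ and $\sigma$ exist as soon as the matrices $\mathbb P_b(O_h\mid S_h)$ and $\mathbb P_b(O_{h-1}\mid S_h)$ have rank $|\mathcal S|$. These are the rank conditions that Lu et al. give for *reactive* policies.

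### 3.2 Policy Evaluation on Spliced Histories

Let $Y_j^1,\dots,Y_j^n$ be the $j$-th segments of the trajectories in $\mathbb D_1$. For $t_j<h\le t_{j+1}$, the set of *spliced prefixes* is
$$\mathcal T_h=\{(Y_1^{i_1},\dots,Y_j^{i_j}):i_1,\dots,i_j\in[n]\}. \tag{3}$$
For $j=0$ it contains only the empty prefix. Using $\mathbb D_2$, define
$$
\widehat{\mathcal L}_h^{\pi,\mathbf b}(\tau)=\sup_{g\in\mathbb G}\widehat{\mathbb E}\big[\varsigma_h^{\pi,\mathbf b}(\tau)g(X_h)-g(X_h)^2\big],
$$
$$
\mathrm{CR}^\pi=\big\{\mathbf b\in\mathbb B^H:\ \widehat{\mathcal L}_h^{\pi,\mathbf b}(\tau)\le\xi\ \text{ for all }h\in[H],\ \tau\in\mathcal T_h\big\}. \tag{4}
$$

### 3.3 Policy Optimization

> **Algorithm 1: Spliced `P3O` (`SP3O`)**
>
> 1. **Input:** the data, the cut times, the classes $\Pi,\mathbb B,\mathbb G$ and a threshold $\xi$.
> 2. Form the spliced prefixes (3) and the confidence regions (4).
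> 3. Set $\widehat J(\pi)=\min_{\mathbf b\in\mathrm{CR}^\pi}\widehat F(\mathbf b)$, where $\widehat F(\mathbf b)=\widehat{\mathbb E}[\bar b_1(O_1)]$. An empty region gives $\widehat J(\pi)=-\infty$.
> 4. **Output:** $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$.

## 4 Theoretical Results

**Assumption 4.1 (Partial coverage).** $C^\star:=\max_h\mathbb E_{\pi^\star}\|q_h(T_h)\|^2<\infty$.

Taking $f=1$ in (2) shows that $C^\star\ge1$.

**Assumption 4.2 (Function classes).** There are $M_{\mathbb B},M_{\mathbb G}\ge1$ with $|b|,|\bar b|\le M_{\mathbb B}$ on $\mathbb B$ and $|g|\le M_{\mathbb G}$ on $\mathbb G$. The class $\mathbb G$ is symmetric and star-shaped. At every step, $\alpha_n>0$ satisfies $\mathcal R_n(\mathbb G,\alpha_n)\le\alpha_n^2/M_{\mathbb G}$, where
$$\mathcal R_n(\mathbb G,\alpha)=\mathbb E\sup_{g\in\mathbb G:\|g\|\le\alpha}\Big|\frac1n\sum_{i=1}^n\epsilon_ig(X_h^i)\Big|$$
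and the $\epsilon_i$ are independent uniform signs.

**Assumption 4.3 (Completeness or weight realizability).** One of the following holds.

(a) $r_h^{\pi^\star,\mathbf b}(\tau)/2\in\mathbb G$ for all $h$, $\tau$ and $\mathbf b\in\mathbb B^H$. In this case set $M_q=0$.

(b) For some $M_q>0$, $q_h(\tau)/M_q\in\mathbb G$ for all $h$ and $\tau$.

Neither alternative restricts how $q_h(\tau)$ varies with $\tau$. The algorithm does not need to know which one holds.

Write $w_j=w_j(Y_{<j},Y_j)$, and define
$$
L=\log\big(8H|\mathbb B|^2\max_h|\Pi_h|/\delta\big)+m\log n,\qquad L'=H\log(8|\mathbb B|/\delta),
$$
$$
p_n=\min\Big\{1,\ \inf_{K\ge1}\Big[\mathbb P_{\pi^\star}\big(w_j>K\text{ for some }j\le m\big)+\frac{16mKL'}{n}\Big]\Big\}.
$$

**Theorem 4.4 (Suboptimality).** Suppose Assumptions 3.3, 3.4 and 4.1–4.3 hold, and let $\delta\in(0,1)$. For a sufficiently large universal constant $c_0$, set
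$$\xi=c_0(M_{\mathbb B}+M_{\mathbb G})^2\Big(\frac{\alpha_n^2}{M_{\mathbb G}^2}+\frac Ln\Big)+\varepsilon^2.$$
Then with probability at least $1-\delta$,
$$
\mathrm{SubOpt}(\widehat\pi)\le7H\sqrt{C^\star\xi}+3HM_q\xi+(H+M_{\mathbb B})\,p_n. \tag{5}
$$
The remainder always satisfies $p_n\le8m\sqrt{C^\star L'/n}$. It is $o(n^{-1/2})$ when the instance, the comparator, the classes and $\delta$ are fixed. If all $w_j\le K$, it is at most $16mKL'/n$.

Section 5 outlines the proof, and Appendices B and C complete it.

**Comparison without cuts.** For $m=0$ we have $p_n=0$ and $C^\star=C^{\pi^\star}$. The proof of (1) uses that the true bridges lie in $\mathbb B^H$ and that each $b$ is bounded. Together with the stated hypotheses of (1), this gives our assumptions with $\varepsilon=0$ and alternative (a). Hence, with the normalization $M_{\mathbb B},M_{\mathbb G}\ge1$, (5) implies (1) without its $\epsilon_{\mathbb B}$ term.

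**Comparison with full splicing.** For $\varepsilon=0$, the leading term of (5) is of order
$$
H(M_{\mathbb B}+M_{\mathbb G})\sqrt{C^\star}\bigg(\frac{\alpha_n}{M_{\mathbb G}}+\sqrt{\frac{\log(H|\mathbb B|\max_h|\Pi_h|/\delta)+H\log n}{n}}\bigg),
$$
and Proposition 3.7 bounds $C^\star$ by one-step quantities. In the instance of Proposition 3.6(iii), `SP3O` finds $\pi^\star$ from $\widetilde O(H^3)$ trajectories, whereas `P3O` needs $\Omega(2^H)$ to prefer it. The assumptions for different cut sets are not nested. For memoryless policies, $m=0$ remains the natural choice.

**Theorem 4.5 (Lower bound).** Let $\gamma=1$, $M\ge1$ and $C\ge80$, and let $k\le n$ be a positive integer. There are classes with
$$|\Pi_h|=2^k,\quad |\mathbb B|\le4^k(136kH+1),\quad M_{\mathbb B}=M,\quad M_{\mathbb G}=3M,\quad\alpha_n=M_{\mathbb G}\sqrt{8k/n},$$
and a finite family of POMDPs with the following properties. Each member satisfies the assumptions of Theorem 4.4 with $\varepsilon=0$, alternative (a), $C^\star\le C$ and $w_j\le3$. This holds both with full splicing and with no cuts and an empty window. Every algorithm with output in $\Pi$ has, on some member and with probability at least $1/16$,
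$$\mathrm{SubOpt}(\widehat\pi)\ge c\min\big\{HM\sqrt{Ck/n},\ M,\ H\big\}.$$

The proof is in Appendix D. For $k\ge H$ and large $n$, the two theorems agree up to a factor $\sqrt{\log n}$.

### 4.1 Case Study: All Policies in a Tabular POMDP

The logarithm of the number of history-dependent policies is exponential in $H$. At a fixed prefix, however, a test depends on only polynomially many numbers.

**Corollary 4.6.** Let $\mathcal S$ and $\mathcal O$ be finite, and let $Z_h=O_{h-1}$. Let $\pi^\star$ be any history-dependent policy, for instance a globally optimal one, and assume the conditions of Proposition 3.7. Run `SP3O` with $m=H-1$, the grid classes of Appendix C.2, and $\mathcal T_h$ enlarged to all histories. With probability at least $1-\delta$,
$$
\mathrm{SubOpt}(\widehat\pi)\le\frac{cH^2|\mathcal A||\mathcal O|}{\beta\sigma}\sqrt{\frac{|\mathcal S|\,C_{\rm lat}\log\big(2nH|\mathcal A|/(\beta\delta)\big)}{n}} .
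$$

The algorithm uses $\beta$, but not $\sigma$, $C_{\rm lat}$ or $|\mathcal S|$.

### 4.2 Case Study: Linear Classes

Take $d$-dimensional feature maps of norm at most one. Let $\mathbb B$ consist of the functions $\langle\phi(\Gamma,a,o),\theta\rangle$ with $\|\theta\|_2\le L_b$ that obey the bound $M_{\mathbb B}$. Let $\mathbb G$ be a ball of linear functions. Let each $\Pi_h$ be a log-linear softmax class with parameter norm at most $L_\pi$.

**Corollary 4.7.** Suppose these classes satisfy the assumptions of Theorem 4.4 other than finiteness, with $\varepsilon=0$ and $\pi^\star\in\Pi$. Put $\iota=\log(2nH|\mathcal A|(1+L_b)(1+L_\pi)/\delta)$. On suitable nets, `SP3O` satisfies (5) with
$$\xi\le c(M_{\mathbb B}+M_{\mathbb G})^2(d+m)\iota/n,\qquad L'\le cHd\iota.$$

The leading term thus scales as $H\sqrt{(d+m)/n}$, compared with $H\sqrt{dH/n}$ in Lu et al.

## 5 Proof Sketches

For $\mathbf b\in\mathbb B^H$, call a prefix $\tau$ *good at step $h$* if
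$$
\big|\langle q_h(\tau),r_h^{\pi^\star,\mathbf b}(\tau)\rangle\big|\le5\sqrt\xi\,\|q_h(\tau)\|+3M_q\xi. \tag{6}
$$
Let $E_{\mathbf b}$ be the set of sequences $(y_1,\dots,y_m)$ whose prefix at some step is not good. This set does not depend on the data. The following lemmas hold under the assumptions of Theorem 4.4 and are proved in Appendix B.

**Lemma 5.1 (Stopped decomposition).** Every $\mathbf b\in\mathbb B^H$ satisfies
$$J(\pi^\star)-F(\mathbf b)\le5H\sqrt{C^\star\xi}+3HM_q\xi+(H+M_{\mathbb B})\,\mathbb P_{\pi^\star}(E_{\mathbf b}).$$

**Lemma 5.2 (Validity and accuracy).** With probability at least $1-\delta/4$, both of the following hold.

(i) $\mathbf b^\pi\in\mathrm{CR}^\pi$ for all $\pi\in\Pi$.

(ii) For every $\mathbf b\in\mathrm{CR}^{\pi'}$, with $\pi'$ as in Section 2.3, every $\tau\in\mathcal T_h$ is good at step $h$.

**Lemma 5.3 (Spliced histories meet every likely event).** With probability at least $1-\delta/4$, every $E_{\mathbf b}$ that contains no sequence $(Y_1^{i_1},\dots,Y_m^{i_m})$ has $\mathbb P_{\pi^\star}(E_{\mathbf b})\le p_n$.

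By Lemma 5.2(i), no policy is materially overrated. By Lemmas 5.2(ii) and 5.3, each candidate retained for the comparator is accurate along most of the comparator's trajectories. Lemma 5.1 then shows that the comparator is not materially underrated.

## 6 Conclusion

Learning a long-memory policy from confounded data does not require the data to cover that policy's histories. It is enough to cover its beliefs, provided that the bridge equations are tested on spliced histories. We have not determined whether the term $m\log n$ is necessary for very small classes, or whether the worst-case bound on $p_n$ can be avoided. It is also open which classes allow the $n^m$ constraints to be handled efficiently.

## References

- Bennett, A. and Kallus, N. (2021). Proximal reinforcement learning: Efficient off-policy evaluation in partially observed Markov decision processes. arXiv:2110.15332.
- Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*.
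- Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. *NeurIPS*.
- Fonteneau, R., Murphy, S., Wehenkel, L. and Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*.
- Foster, D. and Syrgkanis, V. (2019). Orthogonal statistical learning. arXiv:1901.09036.
- Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Hong, M., Qi, Z. and Xu, Y. (2024a). A policy gradient method for confounded POMDPs. *ICLR*.
- Hong, M., Qi, Z. and Xu, Y. (2024b). Model-based reinforcement learning for confounded POMDPs. *ICML*.
- Kuang, Q., Wang, J., Zhou, F. and Qi, Z. (2025). Breaking the order barrier: Off-policy evaluation for confounded POMDPs. *NeurIPS*.
- Lu, M., Min, Y., Wang, Z. and Yang, Z. (2023). Pessimism in the face of confounders: Provably efficient offline reinforcement learning in partially observable Markov decision processes. *ICLR*. arXiv:2205.13589.
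- Mandel, T., Liu, Y.-E., Brunskill, E. and Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Nair, Y. and Jiang, N. (2021). A spectral approach to off-policy evaluation for POMDPs. arXiv:2109.10502.
- Shi, C., Uehara, M., Huang, J. and Jiang, N. (2022). A minimax learning approach to off-policy evaluation in confounded partially observable Markov decision processes. *ICML*.
- Tennenholtz, G., Mannor, S. and Shalit, U. (2020). Off-policy evaluation in partially observable environments. *AAAI*.
- Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *NeurIPS*.
- Wainwright, M. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Zanette, A. and Wainwright, M. (2022). Bellman residual orthogonalization for offline reinforcement learning. arXiv:2203.12786.
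- Zhang, Y. and Jiang, N. (2024). On the curses of future and history in future-dependent value functions for off-policy evaluation. *NeurIPS*.
- Zhang, Y. and Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.
- Zhu, Y. and Lu, Y. (2026). A covering framework for offline POMDPs learning using belief space metric. arXiv:2603.03191.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.5

Let $\mathsf K(\cdot\mid s,a)$ be the law of $(o,R_h(s,a),o')$, where $o\sim\mathbb O_h(\cdot\mid s)$ and, independently, $o'$ is emitted from $s'\sim\mathbb P_h(\cdot\mid s,a)$. At $h=H$ the last coordinate is absent. For a bounded $f=f(\Lambda_h,A_h,O_h,R_h,O_{h+1})$, let $(\mathsf Kf)(S_h,\Lambda_h,a)$ be its integral against $\mathsf K(\cdot\mid S_h,a)$ with the action set to $a$.

Under $\pi^b$, given the past and $(S_h,A_h)$, the triple $(O_h,R_h,O_{h+1})$ has law $\mathsf K(\cdot\mid S_h,A_h)$. Both $Z_h$ and $\Lambda_h$ are functions of the past. Applying (2) once for each action gives
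$$
\mathbb E_b[q_h(\tau,X_h)f]=\mathbb E_{\pi^\star}\Big[\sum_a(\mathsf Kf)(S_h,\Lambda_h,a)\,\Big|\,T_h=\tau\Big]. \tag{7}
$$
Under $\pi^\star$, given $(S_h,\Gamma_{h-1})$, the action and the triple have joint law $\pi_h^\star(a\mid o,\Gamma_{h-1})\,\mathsf K(do,dr,do'\mid S_h,a)$. So (7) implies
$$
\mathbb E_b\big[q_h(\tau,X_h)\,\pi_h^\star(A_h\mid O_h,(\tau,\Lambda_h))\,f\big]=\mathbb E_{\pi^\star}[f\mid T_h=\tau]. \tag{8}
$$

(i) Apply (7) to $f=b_h((\tau,\Lambda_h),A_h,O_h)$. Its right side is $\mathbb E_{\pi^\star}[\bar b_h(\Gamma_{h-1},O_h)\mid T_h=\tau]$. Apply (8) to $f=R_h+\gamma\bar b_{h+1}((\tau,\Lambda_h,O_h,A_h),O_{h+1})$. Subtract the two identities and condition on $X_h$ on the left.

(ii) Take $h=t_j$, so that $T_h=Y_{<j}$ and $Y_j=(\Lambda_h,O_h,A_h)$. Applied to functions of $Y_j$, identity (8) shows that
$$w_j(\tau,Y_j)=\mathbb E_b\big[q_h(\tau,X_h)\pi_h^\star(A_h\mid O_h,(\tau,\Lambda_h))\mid Y_j\big]$$
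is the required density. Jensen's inequality and $0\le\pi_h^\star\le1$ give the bound. We choose a nonnegative jointly measurable version, equal to one at exceptional $\tau$. ∎

### A.2 Proof of Proposition 3.6

(i) Let $f$ indicate that all actions in $\Gamma_{H-1}$ agree with $\pi^\star$. The right side of (2) equals one. Under $\pi^b$, the event $\{f=1,A_H=a\}$ has probability at most $p^H$. Cauchy–Schwarz gives $1\le\|q_H\|p^{H/2}$.

(ii) Fix $a$. If $\pi$ has a weight bridge $q_H$, the conditional independence of $O_0$ gives
$$
\mathbb E_\pi f(\Gamma_{H-1})=\sum_s\mathbb E[q_H(a,O_0)\mid S_1=s]\ \mathbb E_b\big[\mathbf 1\{S_1=s,A_H=a\}f(\Gamma_{H-1})\big].
$$
So its history law lies in the span of $|\mathcal S|$ fixed measures. The history laws of the given open-loop policies are mutually singular, and hence linearly independent.

(iii) Take one state, one observation, $\mathcal A=\{0,1\}$, uniform logging and $\gamma=1$. The only reward is $R_H=A_H$. The policy $\pi^\star$ plays $1$ exactly when all earlier actions were $1$, and $\pi^\circ$ is uniform. Their values are $1$ and $1/2$.

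Let $\mathbb B$ consist of $0$, $1/4$, $a/2$ and $a\,\mathbf 1\{\text{all earlier actions are }1\}$. The last function is the bridge of $\pi^\star$ at every step. The bridges of $\pi^\circ$ are $1/4$ before step $H$ and $a/2$ at step $H$.

With probability at least $1-n2^{-H}$, no logged action sequence consists only of ones. On that event, the candidate $\mathbf b=0$ has zero residual for $\pi^\star$ at every logged transition and its logged history. It thus attains the smallest possible minimax loss, zero, and `P3O` retains it. The score of $\pi^\star$ is then $0$, while all scores are nonnegative. With full splicing, (2) reduces to $q_h(\tau,a)/2=1$. ∎

### A.3 Proof of Proposition 3.7

(i) Set $V_{H+1}=0$. For all $\tau,s,a$, define backwards in $h$
$$
f_{h,\tau,a}(s)=\int\mathbb O_h(do\mid s)\,\pi_h(a\mid o,\tau)\Big[R_h(s,a)+\gamma\sum_{s'}\mathbb P_h(s'\mid s,a)V_{h+1}((\tau,o,a),s')\Big],
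$$
and $V_h(\tau,s)=\sum_af_{h,\tau,a}(s)$. Both take values in $[0,H]$, and $\mathbb EV_1(S_1)=J(\pi)$.

Put $b_h^\pi(\tau,a,\cdot)=\Psi_hf_{h,\tau,a}$. By linearity, $\bar b_h^\pi(\tau,\cdot)=\Psi_hV_h(\tau,\cdot)$. This gives both bounds and $F(\mathbf b^\pi)=J(\pi)$. Given the logged past and $(S_h,A_h)=(s,a)$, each of the two terms of $\varsigma_h^{\pi,\mathbf b^\pi}(\tau)$ has mean $f_{h,\tau,a}(s)$. The residual therefore vanishes.

(ii) Let $d(s,a)=\mathbb P_b(S_h=s,A_h=a)$ and $\mu_\tau(s)=\mathbb P_{\pi^\star}(S_h=s\mid T_h=\tau)$. For almost every $\tau$, $\mu_\tau(s)>0$ implies $d(s,a)>0$ for all $a$. Let $q_h(\tau)$ be the image of $\mu_\tau(s)/d(s,a)$ under the right inverse. Conditioning on $(S_h,A_h)$ verifies (2). Summing over the pairs with $d(s,a)>0$,
$$
\|q_h(\tau)\|^2\le\frac1{\sigma^2}\sum_{s,a}\frac{\mu_\tau(s)^2}{d(s,a)}\le\frac1{\sigma^2}\sum_{s,a}\frac{\mu_\tau(s)}{d(s,a)}.
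$$
Now take expectations and use $\mathbb E_{\pi^\star}\mu_{T_h}(s)=\mathbb P_{\pi^\star}(S_h=s)$. ∎

## Appendix B: Proofs of the Lemmas in Section 5

### B.1 Proof of Lemma 5.1

Run $\pi^\star$. Let $N$ be the first step $h$ at which $T_h$ is not good, with $N=H+1$ if there is none. Then $\mathbb P_{\pi^\star}(N\le H)=\mathbb P_{\pi^\star}(E_{\mathbf b})$. Telescoping along each trajectory gives
$$
\sum_{h=1}^H\gamma^{h-1}R_h-\bar b_1(O_1)=-\sum_{h<N}\gamma^{h-1}D_h+\mathbf 1\{N\le H\}\Big[\sum_{h\ge N}\gamma^{h-1}R_h-\gamma^{N-1}\bar b_N(\Gamma_{N-1},O_N)\Big].
$$
The left side has mean $J(\pi^\star)-F(\mathbf b)$, and the bracket is at most $H+M_{\mathbb B}$.

Earlier prefixes are functions of $T_h$, so the event $\{N>h\}$ is determined by $T_h$. On this event $T_h$ is good. Theorem 3.5(i) and (6) therefore give
$$
\big|\mathbb E_{\pi^\star}[\mathbf 1\{N>h\}D_h]\big|\le5\sqrt\xi\ \mathbb E_{\pi^\star}\|q_h(T_h)\|+3M_q\xi\le5\sqrt{C^\star\xi}+3M_q\xi.
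$$
Summing over $h$ proves the lemma. ∎

### B.2 Proof of Lemma 5.2

We use Theorem 14.1 of Wainwright (2019) and the linear-loss case of Lemma 11 of Foster and Syrgkanis (2019). Both are restated in the last appendix of Lu et al. (2023).

**Fact.** Let $\mathcal F$ be star-shaped and bounded by one, let $t>0$ satisfy $\mathcal R_n(\mathcal F,t)\le t^2$, and let $\varsigma$ be a fixed function of the sample point with $|\varsigma|\le M$. With probability at least $1-c_1e^{-c_2nt^2}$, all $f\in\mathcal F$ satisfy
$$
\big|\widehat{\mathbb E}f^2-\|f\|^2\big|\le\tfrac12(\|f\|^2+t^2),\qquad\big|(\widehat{\mathbb E}-\mathbb E)[\varsigma f]\big|\le18Mt(\|f\|+t).
$$

Condition on $\mathbb D_1$. Consider the functions $\varsigma_h^{\pi,\mathbf b}(\tau)$ with $h\in[H]$, $\pi\in\Pi\cup\{\pi^\star\}$, $\mathbf b\in\mathbb B^H$ and $\tau\in\mathcal T_h$. Each is bounded by $3M_{\mathbb B}$, and their number is at most
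$$2H|\mathbb B|^2\max_h|\Pi_h|\,n^m=\delta e^L/4.$$

Apply the Fact to $\mathcal F=\mathbb G/M_{\mathbb G}$ with $t=\alpha_n/M_{\mathbb G}+c\sqrt{L/n}$. This $t$ is admissible because $\mathcal R_n(\mathcal F,t)/t$ is nonincreasing for star-shaped classes. Choose $c$ so that the failure probability is at most $e^{-L}$. We have
$$54M_{\mathbb B}t\|g\|\le\tfrac14\|g\|^2+54^2M_{\mathbb B}^2t^2.$$
Put $\Delta=\xi-\varepsilon^2$. For large $c_0$, a union bound shows that with probability at least $1-\delta/4$,
$$
\langle r,g\rangle-2\|g\|^2-\Delta\ \le\ \widehat{\mathbb E}[\varsigma g-g^2]\ \le\ \langle r,g\rangle-\tfrac14\|g\|^2+\Delta \tag{9}
$$
for all these $\varsigma$ and all $g\in\mathbb G$, where $r=\mathbb E_b[\varsigma\mid X_h]$.

(i) The right side of (9) is at most $\|r\|^2+\Delta$. For $\mathbf b^\pi$ this is at most $\xi$.

(ii) Let $\mathbf b\in\mathrm{CR}^{\pi'}$ and $\tau\in\mathcal T_h$. Replacing $\pi'$ by $\pi^\star$ changes the loss by at most $2M_{\mathbb B}M_{\mathbb G}/n\le\xi$. Write $r=r_h^{\pi^\star,\mathbf b}(\tau)$ and $q=q_h(\tau)$. The left inequality in (9) gives
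$$\langle r,g\rangle-2\|g\|^2\le3\xi\qquad\text{for all }g\in\mathbb G.$$

Under alternative (a), take $g=r/4$. Then $\|r\|^2\le24\xi$, and (6) follows from Cauchy–Schwarz.

Under alternative (b), we may assume $\|q\|>0$. Take $g=\pm sq$ with $s=\min\{1/M_q,\sqrt\xi/\|q\|\}$. Then
$$|\langle r,q\rangle|\le3\xi/s+2s\|q\|^2\le5\sqrt\xi\,\|q\|+3M_q\xi.\qquad∎$$

### B.3 Proof of Lemma 5.3

For $m=0$ the only sequence is the empty one, and the claim is immediate. Let $m\ge1$. The function minimized in the definition of $p_n$ is lower semicontinuous and tends to infinity, so we can fix a minimizer $K$. If $n<8m(K+1)L'$, then $p_n=1$. Assume otherwise.

**Truncation.** Define
$$
\widetilde w_j(\tau,y)=w_j(\tau,y)\mathbf 1\{w_j(\tau,y)\le K\}+\int w_j(\tau,y')\mathbf 1\{w_j(\tau,y')>K\}\,\nu_j(dy').
$$
This is a probability density with respect to $\nu_j$, and it is at most $K+1$. Let $\widetilde{\mathbb P}$ be the law on $m$-tuples with these conditional densities. Wherever all $w_j\le K$, we have $\prod_j\widetilde w_j\ge\prod_jw_j$. Hence every event $E$ satisfies
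$$
\mathbb P_{\pi^\star}(E)\le\widetilde{\mathbb P}(E)+\mathbb P_{\pi^\star}(w_j>K\text{ for some }j). \tag{10}
$$

**Sampling.** Extend $\mathbb D_1$ to an infinite i.i.d. sequence, and read its trajectories one at a time. Maintain a partial sequence $\tau$, initially empty. If $\tau$ has $j-1$ segments when trajectory $i$ is read, append $Y_j^i$ with probability $\widetilde w_j(\tau,Y_j^i)/(K+1)$, using independent randomness. When $\tau$ has $m$ segments, output it and start again.

Each trajectory is read once, so dependence between its segments plays no role. Given everything before trajectory $i$, the acceptance probability is exactly $1/(K+1)$, and an accepted segment has law $\widetilde w_j(\tau,\cdot)\,\nu_j$. The acceptance indicators are therefore i.i.d., and the outputs are i.i.d. with law $\widetilde{\mathbb P}$.

**Counting.** Put $N_0=\lfloor n/(2m(K+1))\rfloor$, so that $N_0\ge n/(4m(K+1))$. By the Chernoff bound, the first $n$ trajectories yield at least $mN_0$ acceptances, except with probability $e^{-n/(8(K+1))}\le e^{-L'}$. In that case the first $N_0$ outputs are all spliced from $\mathbb D_1$.

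A fixed event with $\widetilde{\mathbb P}(E)>L'/N_0$ contains none of the first $N_0$ outputs with probability at most $e^{-L'}$. There are at most $|\mathbb B|^H$ events $E_{\mathbf b}$, so the total failure probability is at most $(|\mathbb B|^H+1)e^{-L'}\le\delta/4$. Outside this failure, each $E_{\mathbf b}$ that contains no spliced sequence has
$$\widetilde{\mathbb P}(E_{\mathbf b})\le L'/N_0\le8mKL'/n.$$
Now apply (10). ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.4

By Hoeffding's inequality and a union bound over $b_1$, with probability at least $1-\delta/4$ every $\mathbf b$ satisfies
$$|\widehat F(\mathbf b)-F(\mathbf b)|\le M_{\mathbb B}\sqrt{2L/n}\le\tfrac12\sqrt\xi.$$
Intersect this event with those of Lemmas 5.2 and 5.3. All confidence regions are then nonempty. Let $\mathbf b$ attain $\widehat J(\pi')$. We obtain
$$
J(\widehat\pi)\ge F(\mathbf b^{\widehat\pi})-\varepsilon\ge\widehat J(\widehat\pi)-\tfrac32\sqrt\xi\ge\widehat J(\pi')-\tfrac32\sqrt\xi\ge F(\mathbf b)-2\sqrt\xi.
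$$
By Lemma 5.2(ii), $E_{\mathbf b}$ contains no spliced sequence. Lemma 5.3 gives $\mathbb P_{\pi^\star}(E_{\mathbf b})\le p_n$. Lemma 5.1 and $C^\star\ge1$ now yield (5).

It remains to bound $p_n$ for $m\ge1$. Theorem 3.5(ii) gives
$$\mathbb E_{\pi^\star}w_j=\mathbb E_{\pi^\star}\int w_j(Y_{<j},y)^2\,\nu_j(dy)\le C^\star.$$
So the probability in the definition of $p_n$ is at most $mC^\star/K$. The choice $K=\sqrt{C^\star n/(16L')}$ gives $p_n\le8m\sqrt{C^\star L'/n}$. If this $K$ is less than one, the claimed bound exceeds one and holds trivially.

Integrability also gives $K\,\mathbb P_{\pi^\star}(w_j>K)\to0$ as $K\to\infty$. Taking $K=\eta\sqrt n$ shows that $\limsup_n\sqrt n\,p_n\le16m\eta L'$ for every $\eta>0$. The statement for bounded densities is immediate. ∎

### C.2 Proof of Corollary 4.6

Set $M_{\mathbb B}=H/\beta+1$ and $M_{\mathbb G}=3M_{\mathbb B}$, and choose the classes as follows.

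- $\Pi$ contains all policies whose probabilities are multiples of $1/n$.
- $\mathbb B$ contains all functions with values in $(2n|\mathcal A|)^{-1}\mathbb Z$ such that $|b|,|\bar b|\le M_{\mathbb B}$.
- $\mathbb G$ contains all functions on $\mathcal A\times\mathcal O$ bounded by $M_{\mathbb G}$.

Every policy is within $1/n$ of $\Pi$. Rounding the bridges of Proposition 3.7(i) gives Assumption 3.3 with $\varepsilon=1/n$. Alternative (a) holds. Any subset of a $d$-dimensional function space has $\mathcal R_n(\cdot,\alpha)\le\alpha\sqrt{d/n}$, by Cauchy–Schwarz in an orthonormal basis. So we may take $\alpha_n=M_{\mathbb G}\sqrt{|\mathcal A||\mathcal O|/n}$.

The proof of Theorem 4.4 uses $L$ only in the union bounds over distinct functions $\varsigma_h^{\pi,\mathbf b}(\tau)$ and $\bar b_1$. Here $\varsigma_h^{\pi,\mathbf b}(\tau)$ is determined by the three tables
$$\pi_h(a\mid o,\tau),\qquad b_h(\tau,a,o),\qquad\bar b_{h+1}((\tau,o,a),o').$$
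For $\pi\in\Pi$ these have at most $3|\mathcal A||\mathcal O|^2$ entries in total, each taking at most $4n|\mathcal A|M_{\mathbb B}+1$ values. Thus (9) holds at all histories and for all $\pi\in\Pi$ with
$$L=c|\mathcal A||\mathcal O|^2\log\big(2nH|\mathcal A|/(\beta\delta)\big).$$

Inequality (9) then holds for $\pi^\star$ as well. Replacing $\pi'$ by $\pi^\star$ moves each side by at most $2M_{\mathbb B}M_{\mathbb G}/n$, which a larger $c_0$ absorbs.

Since all histories are tested, $E_{\mathbf b}$ is empty for every $\mathbf b\in\mathrm{CR}^{\pi'}$. Hence $\mathrm{SubOpt}(\widehat\pi)\le7H\sqrt{C^\star\xi}$. Substituting the bound of Proposition 3.7(ii) finishes the proof. ∎

### C.3 Proof of Corollary 4.7

Take a $1/(2n|\mathcal A|)$-net inside the parameter set of $\mathbb B$. Assumption 3.3 then holds with $\varepsilon=1/n$. Softmax probabilities are $2$-Lipschitz in the parameter, so a $1/(2n)$-net at each step provides the policy $\pi'$. Each net has log-cardinality at most $cd\iota$. Assumptions 4.2 and 4.3 pass to these subclasses, and we may take $\alpha_n=M_{\mathbb G}\sqrt{d/n}$ as in Appendix C.2. Now apply Theorem 4.4. ∎

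## Appendix D: Proof of Theorem 4.5

Put
$$\eta=\frac M6,\qquad\rho=\sqrt{\frac k{16n}},\qquad\lambda=\min\Big\{\frac{\sqrt C\rho}{64},\frac1{16H},\frac1{32\eta}\Big\},\qquad r_0=16\eta\lambda.$$

**Step 1: a one-step problem.** Let $(\kappa,u)$ be $(1/2,1/4)$ or $(1/4,1/2)$, and put $\theta=\kappa/u\in\{2,1/2\}$. The state is $s=(e_1,e_2,v,x,y)\in\{\pm1\}^5$, and only $e=(e_1,e_2)$ is observed. Define
$$
P_1(s)=2^{-5}\Big[1+x\Big(\frac v{16u}+\frac{\lambda e_1}{\kappa}\Big)+\frac y8\Big(\frac{e_1}\theta-e_2\Big)\Big],\qquad P_0(s)=(1+\kappa x)P_1(s).
$$
The bracket is at least $1/8$. Writing $\mathbb E_1$ for expectation under $P_1$, we have $\mathbb E_1x=0$. So both $P_0$ and $P_1$ are probability distributions.

Draw $s$ from $(P_0+P_1)/2$, and let $\pi^b(1\mid s)=1/(2+\kappa x)$ with $\mathcal A=\{0,1\}$. Then $A$ is uniform, and $s$ has law $P_a$ given $A=a$. The rewards are
$$R(s,1)=r_0(1+v),\qquad R(s,0)=r_0+5\eta\lambda/8.$$
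They lie in $[0,1]$. Since $\mathbb Ev=\theta/32$, action $1$ has value $r_0+\eta\lambda\theta/2$. It is better than action $0$ by $3\eta\lambda/8$ when $\theta=2$, and worse by the same amount when $\theta=1/2$.

The instrument is a pair $(I,U)$, independent of $A$ given $s$. Here $I$ is an independent fair bit, and $U\in\{\pm1\}$ satisfies
$$\mathbb E[U\mid s,I=1]=ux-8\lambda y,\qquad\mathbb E[U\mid s,I=0]=\rho y.$$
Under $P_1$ the pair $(e,v)$ is uniform and $\mathbb E_1[xy\mid e,v]=0$. Therefore
$$
\mathbb E_1[ux-8\lambda y\mid e,v]=\frac v{16}+\lambda e_2,\quad\mathbb E_1[1+\kappa x\mid e]=1+\lambda e_1,\quad\mathbb E_1[(1+\kappa x)(ux-8\lambda y)\mid e]=\lambda e_2+\frac18. \tag{11}
$$
The sign $v$ is revealed only when $A=1$. So if $\rho$ is replaced by zero while $\lambda$ is kept fixed, (11) determines the law of $(I,U,e,A,R)$. That law does not depend on $\theta$.

**Step 2: bridges.** Put $f_\theta(1,e)=r_0+\eta(e_2+\theta e_1)$ and $f_\theta(0,e)=R(s,0)$. On action $1$ the residual is $\zeta=\eta(e_2+\theta e_1)-r_0v$, and
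$$\mathbb E_1\zeta=0,\qquad\mathbb E_1[\zeta(ux-8\lambda y)]=\eta\lambda-\frac{r_0}{16}=0,\qquad\mathbb E_1[\zeta y]=\frac\eta8(1-1)=0.$$
Hence $\mathbb E[f_\theta(A,e)-R\mid A,I,U]=0$. Since $\mathbb Ee_1=\lambda/2$ and $\mathbb Ee_2=0$, the mean of $f_\theta(a,e)$ is the value of action $a$.

Next let $\psi=2U/u$ if $I=1$, and $\psi=16\lambda U/(u\rho)$ if $I=0$. Then
$$\mathbb E[\psi\mid s]=x,\qquad\mathbb E\psi^2\le32+2048\lambda^2/\rho^2\le32+C/2.$$
The inverse propensities of actions $1$ and $0$ are $2+\kappa x$ and $1+(1-\kappa x)/(1-\kappa^2)$. Replacing $x$ by $\psi$ in these expressions gives a weight bridge with $|q|\le7/3+2|\psi|/3$. As $C\ge80$,
$$\|q\|^2\le\frac{98}9+\frac89\Big(32+\frac C2\Big)\le C.$$

**Step 3: the POMDP.** Fix parameters $\theta_{h,\ell}\in\{2,1/2\}$ for $h\in[H]$ and $\ell\in[k]$. Independently for each $h$, draw a uniform context $\ell_h\in[k]$ and a one-step state $s_h$ with parameter $\theta_{h,\ell_h}$.

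Let $S_h=((\ell_i,s_i))_{i\ge h}$, so that each transition deletes the first entry. The observation $O_h$ consists of $\ell_h$ and the observed part of $s_h$. The prior observation is $O_0=(Z_1,\dots,Z_H)$, where $Z_h=(\ell_h,I_h,U_h)$. The instrument, the logged action and the reward at step $h$ follow Step 1. Let $\Pi$ be the product of the classes of all maps $\pi_h:[k]\to\{0,1\}$, and let $\pi^\star$ be its best member.

Under any policy, $S_h$ is independent of $\Gamma_{h-1}$. So the weight of Step 2, applied within each context, solves (2) for both choices of cuts in the theorem. All propensities are at least $1/3$, which gives $w_j\le3$.

A value bridge of $\pi\in\Pi$ is
$$b_h(\Gamma,a,(\ell,e))=\mathbf 1\{a=\pi_h(\ell)\}\big(f_{\theta_{h,\ell}}(a,e)+V\big),$$
where $V$ is the expected reward of $\pi$ after step $h$. The possible action values are $130$, $133$ and $136$ times $\eta\lambda/8$. Hence $V\in\frac{\eta\lambda}{8k}\{0,\dots,136kH\}$.

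Let $\mathbb B$ contain all functions of this form. It has the stated size, and its members are bounded by $3\eta+34\eta\lambda H\le M$. Let $\mathbb G$ contain all functions of the $8k$ values of $X_h$ that are bounded by $3M$. All assumptions now hold.

**Step 4: indistinguishability.** Draw the $\theta_{h,\ell}$ independently and uniformly, and condition on all logged contexts. The data belonging to different pairs $(h,\ell)$ are then independent. By Markov's inequality, a given pair has at most $4n/k$ samples with probability at least $1/2$.

Replacing $\rho$ by zero costs Kullback–Leibler divergence at most $\rho^2/2$ per sample, even if the state is revealed. For at most $4n/k$ samples the total is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. By Step 1, the observed laws for the two values of $\theta_{h,\ell}$ are therefore within $1/2$ of each other.

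It follows that any algorithm chooses the wrong action at $(h,\ell)$ with probability at least $\frac12\cdot\frac14=\frac18$. Let $\Phi\in[0,1]$ be the fraction of the $Hk$ pairs at which it is wrong. Then $\mathbb E\Phi\ge1/8$, so $\mathbb P(\Phi\ge1/16)\ge1/16$. The same inequality holds for some fixed choice of the parameters. Finally,
$$\mathrm{SubOpt}(\widehat\pi)=\tfrac38H\eta\lambda\,\Phi,\qquad H\eta\lambda\ge c\min\big\{HM\sqrt{Ck/n},\,M,\,H\big\}.\qquad∎$$
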